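\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{The Equivalence Theorem for Implicit Maximum Likelihood Estimation:\\
Counterexamples and a Short Proof of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit maximum likelihood estimation fits a model by minimizing the expected
squared distance from each data example to the nearest of $m$ model samples.
The main theorem of Li and Malik (2018) asserts that, under six conditions, this
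recovers the maximum likelihood estimate. We show that the theorem has no
non-vacuous proof at full strength, because it is false. Its first conclusion
has a sign error. With the sign repaired, both conclusions still fail, for
every $m\ge1$, on explicit Gaussian families that satisfy all six conditions.
We then prove the sign-corrected theorem under one extra condition, which the
original argument uses tacitly in a stronger form. This proof takes three short
paragraphs and needs no lemmas.
\end{abstract}

\section{Introduction}

Many generative models are easy to sample from but have densities that cannot
be evaluated. \citet{li2018} proposed to train such models by pulling the
nearest of $m$ samples towards each data example, and called the method
implicit maximum likelihood estimation (IMLE). The name rests on their
Theorem~1, which says that a weighted form of the objective is minimized
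exactly at the maximum likelihood estimate, for finite $m$ and a finite
dataset. This link to likelihood is still used to motivate the method
\citep{aghabozorgi2026,vashist2026}.

\subsection{Challenges in Relating Distance to Likelihood}

The likelihood of a data example depends on the model density at one point. The
expected distance to the nearest sample depends on the whole distribution.
\citet{li2018} connect the two through a function $\Psi$, which records the
smallest expected squared distance compatible with a given density value. Their
proof has three lemmas: one on transforming the terms of a sum, one on the mass
of small balls, and one on the strict monotonicity of $\Psi$.

Two later works are closely related. \citet{aghabozorgi2023} generalize the
method so as to relax the requirement that all data examples have the same
optimal likelihood; we make no claim about their version. \citet{thiede2019}
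argue that, for large $m$, the analogous loss with unsquared distances favours
approximately the square root of the data density. That is evidence against an
unconditional equivalence, but it does not address the six conditions. We know
of no earlier counterexample that satisfies them, although the two slips
described in Section~\ref{sec:why} may have been noticed before.

\subsection{Our Contribution}

We do not prove the theorem as its authors intended it, since we show that it
is false (Proposition~\ref{prop:printed} and Theorem~\ref{thm:counter}). We
prove a corrected statement instead (Theorem~\ref{thm:main}).

Our proof keeps two ideas of \citet{li2018}: writing the expected distance as a
tail integral, and locating a minimizer by compactness and uniqueness of the
critical point. The simplification is that $\Psi$ only needs to be
\emph{non-increasing}, which is immediate from the third condition. The sixth
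condition then supplies all the strictness required. This removes the
small-ball lemma, the change of variable from radius to volume and every
$\epsilon$--$\delta$ estimate.

\subsection{Organization}

The remaining sections are as follows.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\setcounter{enumi}{1}
\item \emph{Implicit Maximum Likelihood Estimator:} notation and the original claims.
\item \emph{Why a Correction Is Needed:} the two slips in the original argument.
\item \emph{Analysis:} the corrected theorem and its extra condition.
\item \emph{Counterexamples:} families showing that this condition cannot be dropped.
\item \emph{Discussion:} other readings, and the scope of the results.
\item \emph{Conclusion:} a summary.
\item \emph{Appendix:} complete proofs.
\end{enumerate}

\section{Implicit Maximum Likelihood Estimator}

\subsection{Definition}

Fix data $\x_1,\dots,\x_n\in\R^D$ and an integer $m\ge1$. Let $P_\theta$,
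$\theta\in\R^d$, be distributions with densities $p_\theta$.\footnote{The
proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:printed} apply
unchanged to any open parameter set that contains the closure of the ball in
(H4). The original proof also needs this closed ball to lie in the parameter
set.} Assume that $\sum_i\log p_\theta(\x_i)$ has a unique maximizer
$\theta^*$, and write $p_i^*=p_{\theta^*}(\x_i)$. For independent samples
$X_1,\dots,X_m\sim P_\theta$ and the Euclidean norm, put
\[
e_\theta(\x)=\E\min_{j\le m}\norm{X_j-\x}^2,
\qquad
F^\theta(t)=\Pr\bigl(\norm{X_1}^2\le t\bigr).
\]
Thus $e_\theta(\x_i)$ is the quantity $\E[R_i^\theta]$ of \citet{li2018}. The
estimator minimizes
\[
S(\theta)=\sum_{i=1}^n e_\theta(\x_i).
\]
On the set $I=\{p_\theta(\zero):\theta\in\R^d\}$ of attainable density values,
define
\[
\Psi(z)=\min\{e_\theta(\zero):p_\theta(\zero)=z\}.
\]

\subsection{Conditions and Claims}

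The six conditions of the original theorem are these.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $p_\theta(\x)$ is differentiable in $\theta$ and continuous in $\x$.
\item Every translate of a member of the family is a member of the family.
\item Given $\theta_1,\theta_2$, some $\theta_0$ satisfies
$F^{\theta_0}\ge\max\{F^{\theta_1},F^{\theta_2}\}$ pointwise and
$p_{\theta_0}(\zero)=\max\{p_{\theta_1}(\zero),p_{\theta_2}(\zero)\}$.
\item Outside some ball centred at $\theta^*$, we have
$p_\theta(\x_i)<p_i^*$ for every $i$.
\item $\Psi$ is differentiable.
\item For every $\theta\ne\theta^*$,
\[
\sum_{i=1}^n
\frac{\Psi'(p_\theta(\x_i))\,p_\theta(\x_i)}{\Psi'(p_i^*)\,p_i^*}\,
\nabla_\theta\log p_\theta(\x_i)\ne\zero .
\]
\end{enumerate}
The inner products in the original sixth condition are the coordinates of the
vector in (H6). As in the original, the expressions are presupposed to make
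sense: the minimum defining $\Psi$ is attained and finite, $p_\theta(\x_i)>0$,
and $\Psi'(p_i^*)\ne0$. By (H1) and (H2), $I$ is a union of ranges of
continuous densities, so it is an interval with infimum $0$. We read (H5) as
differentiability on $I$, one-sided at an endpoint. Section~\ref{sec:reading}
treats the other possible reading.

Define
\[
w_i=-\frac1{\Psi'(p_i^*)\,p_i^*},\qquad
J(\theta)=\sum_{i=1}^n w_i\,e_\theta(\x_i),\qquad
L(\theta)=\sum_{i=1}^n w_i\,\Psi(p_\theta(\x_i)).
\]
By the chain rule, the vector in (H6) is $-\nabla L(\theta)$. So (H6) says that
$L$ has no critical point other than $\theta^*$.

The original theorem asserts (A) and (B) below. Statement (A$'$) is evidently
what was meant by (A).
\begin{itemize}[leftmargin=3em,itemsep=0pt]
\item[(A)] $\theta^*$ is the unique minimizer of
$\sum_i e_\theta(\x_i)/(\Psi'(p_i^*)p_i^*)$, that is, of $-J$.
\item[(A$'$)] $\theta^*$ is the unique minimizer of $J$.
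\item[(B)] If $p_1^*=\dots=p_n^*$, then $\theta^*$ is the unique minimizer of $S$.
\end{itemize}

\section{Why a Correction Is Needed}\label{sec:why}

The first slip is a sign. Since $\Psi$ is non-increasing, the coefficients in
(A) are negative, and the objective rewards moving the model away from the data.

\begin{prop}\label{prop:printed}
Whenever \textup{(H1)--(H6)} hold, \textup{(A)} is false. Moreover,
\textup{(H1)}, \textup{(H2)} and \textup{(H4)} alone force $I$ to be bounded.
\end{prop}

The second slip is more serious. The lemmas of \citet{li2018} locate the
minimizer of $L$. The last step of their proof passes from $L$ to $J$ by
replacing $\Psi(p_\theta(\x_i))$ with $e_\theta(\x_i)$ for all $\theta$. But
$\Psi$ is a minimum over all parameters with a given density value, and a
particular $\theta$ need not attain it. Only the inequality
$\Psi(p_\theta(\x_i))\le e_\theta(\x_i)$ is available.

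\section{Analysis}

The inequality still makes $L$ a lower bound for $J$. If a lower bound has a
unique minimizer and touches the objective there, then that point is also the
unique minimizer of the objective. So equality is needed only at $\theta^*$.
The following theorem is proved in the appendix.

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H6)}. Then every $w_i$ is positive, and
\begin{equation}\label{eq:main}
J(\theta)\ge L(\theta)>L(\theta^*)\qquad\text{for all }\theta\ne\theta^*.
\end{equation}
If in addition
\begin{equation}\label{eq:tight}
e_{\theta^*}(\x_i)=\Psi(p_i^*)\qquad\text{for every }i,\tag{T}
\end{equation}
then \textup{(A$'$)} and \textup{(B)} hold.
\end{thm}

Condition \eqref{eq:tight} says that no model with the same density at $\x_i$
has a smaller expected squared distance to $\x_i$ than $P_{\theta^*}$ does. It
is restrictive, but it is automatic in two cases.
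\begin{itemize}[leftmargin=*]
\item \emph{One data example.} Here $\theta^*$ is the only parameter with
density $p_1^*$ at $\x_1$.
\item \emph{Radial location families}, $p_\theta(\x)=f(\norm{\x-\theta})$ with
$f$ strictly decreasing. Here $p_\theta(\x)$ determines $\norm{\x-\theta}$,
which determines $e_\theta(\x)$.
\end{itemize}
In these cases (A$'$) and (B) follow from the six original conditions alone.
The theorem is not vacuous. By Lemma~\ref{lem:location}, the planar family
$\N(\theta,\mathbf I)$ satisfies its hypotheses for every $m$ and every dataset
in which no example equals the sample mean.

\section{Counterexamples}

For an anisotropic Gaussian, two points of equal density can lie at different
expected distances from the nearest sample. This is enough to break the
equivalence while keeping all six conditions.

\begin{thm}\label{thm:counter}
Consider either of the following settings, with data in $\R^2$.
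\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $m\ge2$, $P_\theta=\N(\theta,\diag(1,3))$ for $\theta\in\R^2$, and
\[
\x_1=s\,(2,0),\qquad \x_2=s\,(-1,3),\qquad \x_3=s\,(-1,-3),
\]
where $s>0$ lies outside a finite set depending on $m$.
\item $m=1$, $P_\theta=\N(\mu,\mathbf I+\mathbf u\mathbf u^\top)$ with
$\mathbf u=(\alpha,1)^\top$ for $\theta=(\mu,\alpha)\in\R^2\times\R$, and
\[
\x_1=(1,1),\qquad \x_2=(-1,-1).
\]
\end{enumerate}
Then the maximum likelihood estimate $\theta^*$ is unique,
\textup{(H1)--(H6)} hold and all the $p_i^*$ are equal, but $\theta^*$ is not
even a local minimizer of $S$. Hence \textup{(A$'$)} and \textup{(B)} both fail.
\end{thm}

\section{Discussion}

\subsection{Can the Original Statement Be Read So That It Is True?}\label{sec:reading}

One could read (H5) as requiring $\Psi$ to exist and be differentiable at every
$z>0$. By Proposition~\ref{prop:printed}, the other conditions make the set
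defining $\Psi(z)$ empty for large $z$. On this reading the hypotheses are
contradictory, and the boundedness of $I$ is a complete proof of the printed
statement. The statement then applies to no model, so we do not regard this as
a proof of the intended result.

\subsection{Are the Counterexamples Degenerate?}

No. The densities are smooth and positive, the parameters are unconstrained,
and $\Psi$ extends smoothly to $(0,\infty)$. Setting (a) is the estimation of a
Gaussian mean with known covariance. It also covers the range $m\ge n$ in which
\citet{li2018} define their estimator.

\subsection{Do the Results Count Against the Algorithm?}

They concern only exact agreement with maximum likelihood. The objective still
penalizes any data example that has no sample nearby, and the experimental
findings on IMLE do not depend on the equivalence.

\section{Conclusion}

The six conditions imply that the maximum likelihood estimate uniquely
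minimizes a lower bound on the weighted IMLE objective. This follows from weak
monotonicity and compactness. When the bound is tight at that estimate, the two
estimators agree. Without tightness they can differ, for every $m$, even for
Gaussians in the plane.

\begin{thebibliography}{9}

\bibitem[Aghabozorgi et~al.(2023)]{aghabozorgi2023}
Aghabozorgi, Mehran, Peng, Shichong, and Li, Ke.
Adaptive IMLE for few-shot pretraining-free generative modelling.
In \emph{International Conference on Machine Learning}, PMLR 202:248--264, 2023.

\bibitem[Aghabozorgi et~al.(2026)]{aghabozorgi2026}
Aghabozorgi, Mehran, Moazeni, Alireza, Zhang, Yanshu, and Li, Ke.
WIMLE: Uncertainty-aware world models with IMLE for sample-efficient continuous
control. \emph{arXiv:2602.14351}, 2026.

\bibitem[Johnson et~al.(1995)]{johnson1995}
Johnson, Norman~L., Kotz, Samuel, and Balakrishnan, N.
\emph{Continuous Univariate Distributions}, volume~2, second edition,
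chapter~29. Wiley, 1995.

\bibitem[Li \& Malik(2018)]{li2018}
Li, Ke and Malik, Jitendra.
Implicit maximum likelihood estimation. \emph{arXiv:1809.09087}, 2018.

\bibitem[Pr\'ekopa(1971)]{prekopa1971}
Pr\'ekopa, Andr\'as.
Logarithmic concave measures with application to stochastic programming.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 32:301--316, 1971.

\bibitem[Thiede \& Brahma(2019)]{thiede2019}
Thiede, Luca~Anthony and Brahma, Pratik~Prabhanjan.
Analyzing the variety loss in the context of probabilistic trajectory
prediction. In \emph{International Conference on Computer Vision}, 2019.
arXiv:1907.10178.

\bibitem[Vashist \& Li(2026)]{vashist2026}
Vashist, Chirag and Li, Ke.
ROMS-IMLE: A minimalist approach to competitive single-step generative
modelling. \emph{arXiv:2607.19332}, 2026.

\end{thebibliography}

\section{Appendix}

\subsection{The Corrected Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
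Let $z<z'$ lie in $I$. Choose $\theta_1$ attaining $\Psi(z)$ and $\theta_2$
with $p_{\theta_2}(\zero)=z'$. By (H3), some $\theta_0$ has
$p_{\theta_0}(\zero)=z'$ and $F^{\theta_0}\ge F^{\theta_1}$. Hence
\[
\Psi(z')\le e_{\theta_0}(\zero)
=\int_0^\infty\bigl(1-F^{\theta_0}(t)\bigr)^m dt
\le\int_0^\infty\bigl(1-F^{\theta_1}(t)\bigr)^m dt=\Psi(z).
\]
So $\Psi$ is non-increasing. Since $\Psi'(p_i^*)\ne0$, every $w_i$ is positive.

It follows that $L(\theta)\ge L(\theta^*)$ outside the ball of (H4). The
differentiable function $L$ therefore attains a global minimum, by compactness
of the closed ball. Every global minimizer is a critical point, and so equals
$\theta^*$ by (H6). Thus $L(\theta)>L(\theta^*)$ for all $\theta\ne\theta^*$.

By (H2), the translate of $P_\theta$ by $-\x_i$ competes in the minimum that
defines $\Psi(p_\theta(\x_i))$. Hence $e_\theta(\x_i)\ge\Psi(p_\theta(\x_i))$,
so $J\ge L$, which completes \eqref{eq:main}. Under \eqref{eq:tight} we have
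$L(\theta^*)=J(\theta^*)$, and \eqref{eq:main} gives (A$'$). If the $p_i^*$ are
equal, then $J$ is a positive multiple of $S$, which gives (B).
\end{proof}

\subsection{The Printed Statement}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
For $\vv\ne\zero$, let $\theta_\vv\ne\theta^*$ parameterize the translate of
$P_{\theta^*}$ by $\vv$. The weights are positive, so Fatou's lemma gives
$J(\theta_\vv)\to\infty$ as $\norm\vv\to\infty$. If $J(\theta^*)$ is finite,
then $\theta^*$ does not minimize $-J$. If it is infinite, the triangle
inequality shows that every $J(\theta_\vv)$ is infinite too, and uniqueness
fails.

The function $\theta\mapsto p_\theta(\x_1)$ is continuous on the closed ball of
(H4) and less than $p_1^*$ outside it. It is therefore bounded, and by (H2) its
range is $I$.
\end{proof}

\subsection{The Counterexamples}

Two lemmas verify the six conditions for our Gaussian families. For
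$\lambda_0\ge1$ and $r\in\R$, write
\[
Q_r=\N\bigl((r,0),\diag(1,\lambda_0)\bigr),\qquad M=\frac1{2\pi\sqrt{\lambda_0}}.
\]
The density of $Q_r$ at the origin is $Me^{-r^2/2}$. Let $\psi(r)$ be the
expected smallest squared norm among $m$ independent samples from $Q_r$. The
first lemma adapts the classical Poisson representation of the noncentral
$\chi^2$ distribution \citep{johnson1995}.

\begin{lem}\label{lem:compare}
Consider a family of planar Gaussians that contains every $Q_r$. Suppose each
member has covariance eigenvalues $1$ and $\lambda$, where $\lambda\ge\lambda_0$
may depend on the member. Then \textup{(H3)} holds, $I=(0,M]$, and the minimum
defining $\Psi$ is attained, with $\Psi(Me^{-r^2/2})=\psi(r)$.
\end{lem}

\begin{proof}
Let $X$ be drawn from a member of the family. A rotation changes neither
$\norm X$ nor the density at the origin, so we may take
$X\sim\N((a,b),\diag(1,\lambda))$. Define a measure on $[1,\infty)$ by
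\[
\nu(dl)=a^2\,\delta_1(dl)+\frac{b^2}{\lambda}\,\delta_\lambda(dl)
+\mathbf 1_{[\lambda_0,\lambda]}(l)\,\frac{dl}{l}.
\]
Its total mass is $|\nu|=a^2+b^2/\lambda+\log(\lambda/\lambda_0)$, so the
density of $X$ at the origin is $Me^{-|\nu|/2}$. In particular $I=(0,M]$. For
$t\ge0$, Gaussian integration gives
\begin{align*}
\E e^{-t\norm X^2}
&=\frac{1}{\sqrt{(1+2t)(1+2\lambda t)}}
\exp\Bigl(-\frac{a^2t}{1+2t}-\frac{b^2t}{1+2\lambda t}\Bigr)\\
&=\frac{1}{\sqrt{(1+2t)(1+2\lambda_0t)}}
\exp\Bigl(\frac12\int\Bigl(\frac1{1+2lt}-1\Bigr)\nu(dl)\Bigr).
\end{align*}
By uniqueness of Laplace transforms, $\norm X^2$ has the law of
\[
Z_1^2+\lambda_0Z_2^2+\sum_{k=1}^K l_kW_k .
\]
Here all variables are independent, $Z_1,Z_2$ are standard normal, $K$ is
Poisson with mean $|\nu|/2$, $l_k\sim\nu/|\nu|$ and $W_k\sim\chi^2_2$. The sum
is empty if $\nu=0$.

For $Q_r$ the measure is $r^2\delta_1$, so $K$ has mean $r^2/2$ and every $l_k$
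is $1$. In general $l_k\ge1$, and Poisson variables increase stochastically
with their mean. Hence, whenever $r^2\le|\nu|$, the distribution function of
the squared norm under $Q_r$ is at least that of $\norm X^2$ everywhere. The
condition $r^2\le|\nu|$ says that $Q_r$ has at least the density of $X$ at the
origin.

Given two members, choosing $r$ to match the larger of their densities at the
origin proves (H3). The case $r^2=|\nu|$, together with
$e_\theta(\zero)=\int_0^\infty(1-F^\theta)^m\,dt$, shows that $Q_r$ attains
$\Psi(Me^{-r^2/2})$.
\end{proof}

We also use two standard facts about independent $Y_1,\dots,Y_m$ with law
$\gamma=\N(\zero,C)$, where $C$ is positive definite.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For convex sets $A,B$ and $0<t<1$, we have
$\gamma((1-t)A+tB)\ge\gamma(A)^{1-t}\gamma(B)^t$. This holds for every
probability measure with a log-concave density \citep{prekopa1971}.
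\item If $h$ is measurable with polynomial growth, then
$\x\mapsto\E h(Y_1-\x,\dots,Y_m-\x)$ extends to an entire function. Indeed, it
equals
\[
e^{-m\,\x^\top C^{-1}\x/2}\;
\E\Bigl[h(Y_1,\dots,Y_m)\,e^{-\sum_jY_j^\top C^{-1}\x}\Bigr],
\]
and this integral converges locally uniformly for complex $\x$.
\end{enumerate}

\begin{lem}\label{lem:location}
Let $C=\diag(1,\lambda_0)$ and $P_\theta=\N(\theta,C)$ for $\theta\in\R^2$. If
no data example equals the sample mean, then \textup{(H1)--(H6)} hold for every
$m\ge1$.
\end{lem}

\begin{proof}
The unique maximum likelihood estimate is the sample mean. Conditions (H1) and
(H2) are clear, (H3) follows from Lemma~\ref{lem:compare}, and (H4) holds
because $p_\theta(\x_i)\to0$ as $\norm\theta\to\infty$.

We next show that $\psi$ is strictly convex. For $u\in(0,1)$, let $q_u(\x)$ be
the radius of the ball centred at $\x$ that has $\gamma$-measure $u$. By (G1),
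the ball with centre $(1-t)\x+t\x'$ and radius $(1-t)q_u(\x)+tq_u(\x')$ has
measure at least $u$. Hence $q_u$ is convex, and so is $q_u^2$. Now
$u\mapsto q_u(\x)$ is the quantile function of $\norm{Y_1-\x}$. Therefore
\[
\psi(r)=\E\bigl[q_U\bigl((-r,0)\bigr)^2\bigr],
\]
where $U$ is the minimum of $m$ independent uniform variables on $(0,1)$. So
$\psi$ is convex. It is also even, unbounded by Fatou's lemma, and entire by
(G2). If it were affine on an interval, it would be affine everywhere and,
being even, constant. Thus $\psi$ is strictly convex, and $\psi'(r)>0$ for
$r>0$.

Since $\psi$ is even and entire, $\psi(r)=H(r^2)$ for an entire function $H$.
Lemma~\ref{lem:compare} gives $\Psi(z)=H(2\log(M/z))$, which proves (H5). At
$z=Me^{-r^2/2}$ with $r>0$ we have $z\Psi'(z)=-\psi'(r)/r<0$. As
$\x_i\ne\theta^*$, the weights $w_i$ are defined and positive.

Finally, let $\rho(\x)=(\x^\top C^{-1}\x)^{1/2}$, so that
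$L(\theta)=\sum_iw_i\,\psi(\rho(\x_i-\theta))$. The norm $\rho$ has a strictly
convex unit ball, and $\psi$ is strictly convex and strictly increasing on
$[0,\infty)$. Hence $L$ is strictly convex and has at most one critical point.
By the choice of weights, $\nabla L(\theta^*)$ is minus the gradient of the
log-likelihood at $\theta^*$, which is zero. This proves (H6).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
When the $p_i^*$ are equal, $J$ is a positive multiple of $S$. So the last
sentence of the theorem follows from the rest.

\medskip\noindent\emph{Setting (a).}
Let $C=\diag(1,3)$ and write $\x_i=s\vv_i$. The data sum to zero, so
$\theta^*=\zero$. Each example has $\x_i^\top C^{-1}\x_i=4s^2$, so the $p_i^*$
are equal. Lemma~\ref{lem:location} gives (H1)--(H6).

Let $N(\x)$ be the point nearest to $\x$ among independent
$Y_1,\dots,Y_m\sim\N(\zero,C)$, with ties broken by index. Put
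$\mathbf g(s)=\sum_i\E N(s\vv_i)$. As in the IMLE algorithm, we move the
samples while keeping this matching fixed. Using $\sum_i\x_i=\zero$, we get
\[
S(\theta)\le\sum_{i=1}^3\E\norm{N(\x_i)+\theta-\x_i}^2
=S(\zero)+2\langle\theta,\mathbf g(s)\rangle+3\norm\theta^2 .
\]
If $\mathbf g(s)\ne\zero$, then $S(-\varepsilon\mathbf g(s))<S(\zero)$ for all
$0<\varepsilon<2/3$, and $\theta^*$ is not a local minimizer. It remains to
show that $\mathbf g$ has finitely many positive zeros.

Fix $\vv\ne\zero$. The point $N(s\vv)$ maximizes
$\langle Y_j,\vv\rangle-\norm{Y_j}^2/(2s)$. Almost surely, for all large $s$,
it is the sample $Y_{j^*}$ that maximizes $\langle Y_j,\vv\rangle$. The
residuals $Y_j-C\vv\,\langle Y_j,\vv\rangle/(\vv^\top C\vv)$ are centred and
independent of all the $\langle Y_k,\vv\rangle$. Dominated convergence, with
bound $\sum_j\norm{Y_j}$, therefore gives
\[
\lim_{s\to\infty}\E N(s\vv)=\E Y_{j^*}=c_m\frac{C\vv}{\sqrt{\vv^\top C\vv}} .
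\]
Here $c_m$ is the expected maximum of $m$ independent standard normal
variables, which is positive for $m\ge2$. The values of $\vv_i^\top C\vv_i$ are
$4$, $28$ and $28$. So the first coordinate of $\mathbf g(s)$ tends to
\[
c_m\Bigl(\frac22-\frac1{\sqrt{28}}-\frac1{\sqrt{28}}\Bigr)
=c_m\Bigl(1-\frac1{\sqrt7}\Bigr)>0 .
\]
Since $N(\x)-\x$ is the shortest of the vectors $Y_j-\x$, (G2) shows that this
coordinate is real analytic in $s$ on all of $\R$. Its zeros are thus isolated
in $\R$, and the positive ones lie in a bounded interval. Hence there are
finitely many positive zeros.

\medskip\noindent\emph{Setting (b).}
The covariance $C_\alpha=\mathbf I+\mathbf u\mathbf u^\top$ has eigenvalues $1$
and $2+\alpha^2$, and $C_0=\diag(1,2)$. Conditions (H1) and (H2) are clear. The
density $p_\theta(\x_i)$ is at most $1/(2\pi\sqrt{2+\alpha^2})$, and it tends
to $0$ as $\norm\mu\to\infty$, uniformly for bounded $\alpha$. So it tends to
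$0$ as $\norm\theta\to\infty$. This shows that the likelihood has a maximizer
and gives (H4).

Lemma~\ref{lem:compare} applies with $\lambda_0=2$ and $\psi(r)=3+r^2$. It
gives (H3) and $\Psi(z)=3+2\log(M/z)$, hence (H5). Since $z\Psi'(z)=-2$ is
constant, (H6) says that the log-likelihood $\ell$ has no critical point other
than $\theta^*$.

Using $C_\alpha^{-1}=\mathbf I-\mathbf u\mathbf u^\top/(2+\alpha^2)$, we find
\[
\ell(\mu,\alpha)=\text{const}-\mu^\top C_\alpha^{-1}\mu
+\frac{(1+\alpha)^2}{2+\alpha^2}-\log(2+\alpha^2).
\]
A critical point must have $\mu=\zero$, and
\[
\frac{\partial\ell}{\partial\alpha}(\zero,\alpha)
=\frac{2\,(2-\alpha-\alpha^2-\alpha^3)}{(2+\alpha^2)^2}.
\]
The cubic in the numerator is strictly decreasing, since its derivative
$-1-2\alpha-3\alpha^2$ is negative. It equals $2$ at $\alpha=0$ and $-1$ at
$\alpha=1$, so its only real root $\alpha^*$ lies in $(0,1)$. Thus
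$\theta^*=(\zero,\alpha^*)$ is the only critical point and the unique
maximizer. This proves (H6), and $p_1^*=p_2^*$ by symmetry. On the other hand,
\[
S(\mu,\alpha)=\sum_{i=1}^2\bigl(\operatorname{tr}C_\alpha+\norm{\mu-\x_i}^2\bigr)
=10+2\alpha^2+2\norm\mu^2 ,
\]
whose only local minimizer is $(\zero,0)\ne\theta^*$.
\end{proof}

\end{document}
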